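# V-Share under Arbitrary Exploration: Convergence and Tight Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

V-Share (Saha et al., 2026) is an advantage-based variant of Q-learning in which one temporal-difference error moves the values of all actions at the visited state. Its known guarantees require a fixed ergodic behavior policy. The resulting sample complexity is quintic in the horizon $H$, cubic in the inverse state coverage, and proportional to the mixing time. We prove almost-sure and finite-time guarantees for history-dependent exploration and time-varying residual weights, under a weaker condition on the weight. On a Markovian trajectory with minimum state-action probability $\mu_{\min}$, V-Share reaches any accuracy $\varepsilon\le H$ after $\widetilde O(H^4/(\mu_{\min}\varepsilon^2))$ transitions, plus an additive hitting-time term. A matching lower bound shows that no deterministic schedule of value and advantage stepsizes, with total step at most one, improves the leading term in the worst case. Our condition on the weight is also necessary for convergence under arbitrary sampling.

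## 1 Introduction

Q-learning (Watkins and Dayan, 1992) keeps one estimate per state-action pair and moves the sampled estimate toward a bootstrapped target. This update is monotone and keeps the iterates bounded. These two properties support a detailed theory. Convergence holds under adaptive exploration (Tsitsiklis, 1994), and the sample complexity is quartic in the horizon (Li et al., 2024).

Advantage-based methods add a state value that is shared by all actions (Baird, 1993; Wang et al., 2016). Sharing destroys both properties, because an overestimate of one action now pushes the other actions down. Saha et al. (2026) introduced V-Share, which adds an importance-weighted correction of strength $\beta$. For large $\beta$ and a fixed behavior policy, they proved almost-sure convergence and a mean-square bound (their Theorems 3.1 and 3.2). They left open both iterate-dependent exploration and whether sharing gives better sample complexity. We therefore ask:

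*How many transitions does V-Share need, and under which exploration rules?*

**Contributions.** We strengthen both theorems for the same update rule.

1. We prove almost-sure convergence for history-dependent policies and stepsizes, on a larger range of $\beta$. For arbitrary sampling this range is exact.
2. We prove a time-uniform high-probability bound and a mean-square bound. In the notation of Section 2, the sample complexity falls from
$$\widetilde O\Big(\frac{t_{\rm mix}\,d_{\max}H^5}{d_{\min}^3b_{\min}^2\varepsilon^2}\Big)\quad\text{to}\quad\widetilde O\Big(\frac{H^4}{d_{\min}b_{\min}\varepsilon^2}+Ht_{\rm hit}\Big).$$
State-dependent stepsizes replace $d_{\min}b_{\min}$ by $\mu_{\min}$.
3. We prove a matching lower bound that covers every $\beta$, decreasing-$\beta$ schedules, and two-timescale stepsizes.

**Related work.** Tang et al. (2023) and Daley et al. (2025) study other tabular value-advantage updates. Lee (2026) bounds the error of dueling Q-learning under i.i.d. sampling and a joint-spectral-radius condition. To our knowledge, the bounds of Saha et al. are the best available for V-Share.

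For Q-learning with a fixed behavior policy and $\varepsilon\le1$, Li et al. (2024) obtain the leading term $H^4/(\mu_{\min}\varepsilon^2)$. They also show that overestimation forces the quartic rate for constant and rescaled linear stepsizes. Our lower bound uses the same mechanism, but must control the shared update and arbitrary schedules. Peng (2026) reduces the additive term for Q-learning to a hitting time, using monotone envelopes and a variance certificate quadratic in $Q^\star$. We use a certificate of that kind, which descends from the total-variance argument of Azar et al. (2013).

Our induction over shrinking sets follows Tsitsiklis (1994), and our noise lemma is a drift argument in the style of Hajek (1982). The new ingredient of the upper bound is a family of polytopes that replaces monotonicity. Proving necessity through an adversarial update order goes back to Chazan and Miranker (1969).

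## 2 Problem Setup

**Discounted MDP.** Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $r(s,a)\in[0,1]$, $\gamma\in[0,1)$ and $|\mathcal A|\ge2$. With one action there is nothing to share. Write $H=1/(1-\gamma)$, let $Q^\star$ be the optimal action-value function, and put $V^\star(s)=\max_aQ^\star(s,a)$. Norms are sup-norms. The letters $c,C$ denote positive universal constants, and $\widetilde O$ hides logarithms.

**Assumption 1 (Adaptive sampling).** There is a filtration $(\mathcal F_t)$ for which the state $s_t$, a full-support distribution $\pi_t$ on $\mathcal A$, and stepsizes $\alpha_t,\tau_t\ge0$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, we draw $a_t\sim\pi_t$ and then $s'_t\sim P(\cdot\mid s_t,a_t)$. Both are $\mathcal F_{t+1}$-measurable.

**Markovian sampling.** The setting of Saha et al. is the special case $s_{t+1}=s'_t$ and $\pi_t=\pi_b(\cdot\mid s_t)$, with an irreducible aperiodic state chain. Let $d$ be its stationary distribution, with extreme entries $d_{\min},d_{\max}$, and let $t_{\rm mix}$ be its mixing time. Put
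$$b(s)=\min_a\pi_b(a\mid s),\qquad b_{\min}=\min_sb(s),\qquad\mu_{\min}=\min_sd(s)b(s).$$
Let $t_{\rm hit}$ be the largest expected hitting or return time between state-action pairs. It is $\widetilde O(t_{\rm mix}/\mu_{\min})$; see, e.g., Peng (2026).

## 3 Main Results

### 3.1 The V-Share Recursion

V-Share represents $Q_t(s,a)=V_t(s)+A_t(s,a)$ and computes
$$\delta_t=r(s_t,a_t)+\gamma\max_aQ_t(s'_t,a)-Q_t(s_t,a_t).$$
It adds $\alpha_t\delta_t$ to $V_t(s_t)$ and $\tau_t\delta_t/\pi_t(a_t)$ to $A_t(s_t,a_t)$. Starting from a deterministic $Q_0$, this gives
$$Q_{t+1}(s,a)=Q_t(s,a)+\big(\alpha_t\mathbf 1\{s_t=s\}+h_t(s,a)\big)\delta_t,\qquad h_t(s,a)=\frac{\tau_t\mathbf 1\{s_t=s,a_t=a\}}{\pi_t(a)}.\tag{1}$$
The residual weight is $\beta_t=\tau_t/\alpha_t$. We write
$$e_t=Q_t-Q^\star,\qquad b_t=\min_a\pi_t(a),\qquad\eta_t=\alpha_t+\tau_t/b_t.$$
Thus $\eta_t$ is the largest step that a coordinate can take.

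**Assumption 2 (Bounded sharing).** There is $\rho\in[0,2]$ such that
$$\Delta:=1-\gamma(1+\rho)>0\qquad\text{and}\qquad2(1-b_t)\alpha_t\le\rho(\alpha_t+\tau_t)\quad\text{for all }t.$$

For Markovian sampling and constant $\beta$, this reads
$$(1-\gamma)(1+\beta)>2\gamma(1-b_{\min}).$$
The condition $\kappa_\beta>0$ of Saha et al. is the same inequality without the factor $\gamma$ on the right, so it is stronger. If $\beta_t\ge4H$ throughout, we may take $\Delta\ge1/(2H)$.

### 3.2 Asymptotic Guarantees

**Theorem 3.1 (Almost-sure convergence).** *Let Assumption 1 hold. Suppose that, almost surely, Assumption 2 holds for all large $t$ with a fixed $\rho$, and*
$$\eta_t\log t\to0,\qquad\sum_t\tau_t\mathbf 1\{s_t=s\}=\infty\quad\text{for every }s.\tag{2}$$
*Then $Q_t\to Q^\star$ almost surely.*

**Proof sketch.** Apply Theorem 3.3 below from a late starting time. See Appendix B.1.

*Implications of Theorem 3.1.* Suppose $b_t$ is bounded below and every state has positive lower visit frequency. Then (2) holds for stepsizes of order $t^{-p}$ with any $p\in(0,1]$, by summation by parts. The theorem therefore contains both almost-sure theorems of Saha et al., for one and two timescales. It also covers $\epsilon$-greedy exploration with fixed $\epsilon>0$ in a communicating MDP. There, from any history, each state is reached within $|\mathcal S|$ steps with probability bounded below.

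For constant $\beta$ and $b_t\ge b>0$, Assumption 2 holds whenever $\beta\ge(3\gamma-1)/(1-\gamma)$. No smaller weight works for all such sampling rules.

**Proposition 3.2 (Necessity).** *Let $0<\beta<(3\gamma-1)/(1-\gamma)$. There are an MDP, a table $Q_0$, constants $b,t_1>0$ and a sampling rule with the following properties. Assumption 1 and (2) hold with $b_t\ge b$, $\alpha_t=1/(t+t_1)$ and $\tau_t=\beta\alpha_t$, but $\mathbb P(Q_t\to Q^\star)\le1/2$.*

**Proof sketch.** When the targets of many actions change sign one after another, the shared update overshoots by a factor close to $1+2/(1+\beta)$. A tree of states compounds this gain. The rule chooses which state to update, so the proposition makes no claim about Markovian sampling. See Appendix C.

### 3.3 Finite-Time Guarantees

We measure progress in **rounds**. A round started at time $u$ ends at the first $t$ such that $\sum_{i=u}^{t-1}h_i(s,a)\ge1$ for every pair $(s,a)$. Let $R_t$ be the number of consecutive rounds completed between times $0$ and $t$.

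**Theorem 3.3 (High-probability bound).** *There is a universal $c_0>0$ with the following property. Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,H]$ and $\zeta\in(0,1)$, and suppose that for all $t$*
$$\eta_t\le\frac{c_0\Delta^2\varepsilon^2}{H\iota_t},\qquad\iota_t:=3\log\frac{|\mathcal S||\mathcal A|(t+2)}{\zeta}.\tag{3}$$
*Then, with probability at least $1-\zeta$,*
$$\|Q_t-Q^\star\|\le5\max\big\{\varepsilon,\ \|Q_0-Q^\star\|\exp(-\Delta R_t/24)\big\}\qquad\text{for all }t.$$

**Proof sketch.** The full proof is in Appendix A.

1. **Polytopes.** We constrain both the errors and their differences across actions. Sharing cancels in the differences, and the differences control the effect of sharing on the errors.
2. **Variance.** We bend the error constraints by a multiple of $H^2-(Q^\star)^2$. This gives each coordinate slack proportional to its own variance.
3. **Rounds.** Each constraint obeys a scalar recursion with supermartingale noise. The polytope shrinks after each round, and no mixing argument is needed.

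**Theorem 3.4 (Mean-square bound).** *Let Assumptions 1 and 2 hold with $\eta_t\le\eta$. Suppose a round started at any time $t$ has expected length at most $t_{\rm rd}$ given $\mathcal F_t$. Put $\iota=\log(|\mathcal S||\mathcal A|t_{\rm rd}/\Delta)$. If $\eta\iota\le c\Delta^2H$, then for all $t$*
$$\mathbb E\|Q_t-Q^\star\|^2\le C\|Q_0-Q^\star\|^2\exp\Big(-\frac{c\Delta t}{t_{\rm rd}}\Big)+\frac{C\eta H\iota}{\Delta^2}.$$
*Under Markovian sampling with $\tau_t\ge\tau(s_t)$ for a positive function $\tau$, one may take*
$$t_{\rm rd}=\frac2{\min_sd(s)\tau(s)}+7t_{\rm hit}\log(|\mathcal S||\mathcal A|).\tag{4}$$

**Proof sketch.** Apply Theorem 3.3 on windows of length $O(t_{\rm rd}/\Delta)$. The iterates have no a priori uniform bound, so we control failures by restarting the theorem whenever the error grows. See Appendix B.2.

*Implications of Theorem 3.4.* Take Markovian sampling, constant $\alpha$, $\beta\ge4H$ and $0\le Q_0\le H$. When $\|Q^\star\|\asymp H$, the stochastic terms compare as follows, up to logarithms:
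$$\text{Saha et al.:}\quad\frac{\alpha\beta\,t_{\rm mix}d_{\max}H^4}{d_{\min}^2b_{\min}^2},\qquad\qquad\text{Theorem 3.4:}\quad\frac{\alpha\beta H^3}{b_{\min}}.$$
Choose $\eta$ of order $\varepsilon^2/(H^3\iota)$. The constant stepsize $\alpha=\eta/(1+\beta/b_{\min})$ has $\tau_t\ge\eta b_{\min}/2$, which gives the sample complexity in the introduction. The stepsize $\alpha_t=\eta/(1+\beta/b(s_t))$ has $\tau_t\ge\eta b(s_t)/2$. For every $\varepsilon\le H$ it gives $\mathbb E\|e_T\|^2\le\varepsilon^2$ after
$$T=\widetilde O\Big(\frac{H^4}{\mu_{\min}\varepsilon^2}+Ht_{\rm hit}\Big)\tag{5}$$
transitions.

**Remark 1 (Decreasing weights).** Theorem 3.4 can be restarted at any time $t_0$. For constant $\alpha$ and decreasing $\beta_t\ge4H$, the stochastic term from then on is $\widetilde O(\alpha\beta_{t_0}H^3/b_{\min})$. For smooth schedules, the corresponding term of Saha et al. retains the initial weight.

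### 3.4 A Matching Lower Bound

**Theorem 3.5 (Lower bound for every schedule).** *Let $H\ge20$, $0<b\le1/4$, and let $N\ge H$ be an integer. There are an MDP with $2N+2$ states and three actions, a stationary Markovian sampling model, and a table $0\le Q_0\le H$ such that*
$$b_{\min}=b,\qquad\mu_{\min}=d_{\min}b_{\min}\asymp b/N,\qquad t_{\rm hit}\le C/\mu_{\min},$$
*and the following holds. If $\alpha_t,\tau_t\ge0$ are any deterministic functions of $(t,s_t)$ with $\eta_t\le1$, then*
$$\mathbb E\|Q_T-Q^\star\|\ge c\min\Big\{H,\sqrt{\frac{H^4}{\mu_{\min}T}}\Big\}\qquad\text{for }1\le T\le N^2.$$

**Proof sketch.** We construct a linear functional of the error that the shared update cannot make decay. If $\sum_t\tau_t$ is small, the initial error survives. Otherwise two tied actions fluctuate, and their maximum feeds a positive bias into the functional. See Appendix D.

*Implications of Theorem 3.5.* Take $\varepsilon$ below a small constant multiple of $H$, and $N\ge H^4/(b\varepsilon^2)$. Then accuracy $\varepsilon$ requires $\Omega(H^4/(\mu_{\min}\varepsilon^2))$ transitions, which matches (5) up to logarithms. The theorem does not use Assumption 2, so small weights and timescale separation do not help either.

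## 4 Discussion and Future Work

**Key take-aways.** V-Share tolerates history-dependent exploration, and the mixing time does not multiply its statistical error. The leading term of its worst-case sample complexity equals that of Q-learning. Any acceleration of this term beyond logarithms must therefore come from additional structure in the problem.

**Future work.** We do not claim that the additive term $Ht_{\rm hit}$ is optimal, and Peng (2026) removes the factor $H$ for zero-initialized Q-learning. Our lower bound concerns the last iterate, uses a worst-case initial table, and needs more states as $\varepsilon$ decreases. We also do not determine the smallest admissible $\beta$ for a fixed behavior policy.

# Appendix

## Overview of the Appendix

- **Appendix A** proves the high-probability bound.
- **Appendix B** derives the almost-sure and mean-square guarantees.
- **Appendix C** proves necessity of the condition on $\beta$.
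- **Appendix D** proves the lower bound.

Notation introduced in an appendix is local to it. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $[x]_+=\max\{x,0\}$.

## A High-Probability Bound: Detailed Analysis

### A.1 A scalar noise lemma

**Lemma A.1.** *Let $z>0$, and let $\omega_t,n_t$ be $\mathcal F_{t+1}$-measurable with*
$$0\le\omega_t\le\frac1{16\iota_t},\qquad\mathbb E_tn_t\le0,\qquad|n_t|\le\frac z{\iota_t},\qquad\mathbb E_tn_t^2\le\frac{z^2\,\mathbb E_t\omega_t}{\iota_t}.$$
*Fix $j\ge0$. With probability at least $1-\sum_{k\ge j}e^{-\iota_k}$, the following holds for all $j\le u\le t$. Every real sequence with $X_{i+1}\le(1-\omega_i)[X_i]_++n_i$ for $u\le i<t$ satisfies*
$$X_t\le[X_u]_+\prod_{i=u}^{t-1}(1-\omega_i)+6z.$$

*Proof.* Put $W_i=n_i-4z\omega_i$. Then
$$W_i\le z/\iota_i,\qquad\mathbb E_iW_i\le-4z\,\mathbb E_i\omega_i,\qquad\mathbb E_iW_i^2\le4z^2\,\mathbb E_i\omega_i/\iota_i.$$
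Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb E_i\exp(\iota_kW_i/z)\le1$ for $i>k$. Ville's inequality and a union bound show that, with the stated probability,
$$\sum_{i=k+1}^{t-1}W_i\le z\qquad\text{for all }t>k\ge j.$$

Define $F_u=0$ and $F_{i+1}=(1-\omega_i)[F_i]_++n_i$. By induction, $X_t\le[X_u]_+\prod_{i=u}^{t-1}(1-\omega_i)+F_t$. If $F_t>4z$, let $k<t$ be the last index with $F_k\le4z$. Then $F_{k+1}\le5z$, and $F_{i+1}-F_i\le W_i$ for $k<i<t$. Hence $F_t\le6z$. ∎

### A.2 The polytopes

Put $\lambda_t=\alpha_t+\tau_t$. Assumption 2 and $b_t\le1/2$ give
$$\Delta\le1/H,\qquad\rho=\gamma\rho+(1-\gamma)\rho\le3/H,\qquad\alpha_t\le\rho\lambda_t,\qquad\lambda_t\le\eta_t.\tag{6}$$
Define
$$\chi=\frac{\Delta\varepsilon}{20H},\qquad K=\chi H^2,\qquad\psi=H^2-(Q^\star)^2,\qquad\sigma^2(s,a)=\gamma^2\operatorname{Var}_{P(\cdot\mid s,a)}V^\star.$$
Since $\Delta\varepsilon\le1$ and $\Delta H\le1$, we have $\chi H\le1/20$ and $K\le\varepsilon/20$. The Bellman equation gives
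$$\sigma^2=\gamma^2P[(V^\star)^2]-(Q^\star-r)^2\le\gamma P[(V^\star)^2]-(Q^\star)^2+2H.$$
Using $\gamma H^2=H^2-H$, we obtain
$$\gamma P[H^2-(V^\star)^2]\le\psi-\sigma^2+H.\tag{7}$$

For $m\ge\varepsilon$, let $\mathcal K(m)$ be the set of tables $e$ satisfying the following constraints $\ell(e)\le U$, for all $s$ and $a\ne a'$. Each constraint is assigned a slack $g\ge\Delta m/2$.

| Constraint | $\ell(e)$ | $U$ | $g$ |
|---|---|---|---|
| Level | $\pm e(s,a)$ | $\chi\psi(s,a)+(1+\rho)m$ | $\chi\sigma^2(s,a)+\Delta m/2$ |
| Difference | $e(s,a)-e(s,a')$ | $2m+4K$ | $2\Delta m+2K$ |

**Lemma A.2 (One step).** *Assume (3) with $c_0$ small enough. Fix $m\ge\varepsilon$ and a constraint, and put $I=U-g$ and $X_t=\ell(e_t)-I$. Then $I\ge0$. Moreover, there are $\omega_t\ge h_t(s,a)$ and $n_t$ satisfying the hypotheses of Lemma A.1 with $z=g/48$, such that*
$$X_{t+1}\le(1-\omega_t)[X_t]_++n_t\qquad\text{whenever }e_t\in\mathcal K(m).$$

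*Proof.* If $s_t\ne s$, take $\omega_t=n_t=0$. Assume now that $s_t=s$.

**Step 1: the sampled target.** Write $\delta_t=y_t-e_t(s,a_t)$, so that
$$y_t=r(s,a_t)+\gamma\max_aQ_t(s'_t,a)-Q^\star(s,a_t).$$
The maps $f_\pm(v)=v\pm\chi(H^2-v^2)$ are increasing and 2-Lipschitz on $[0,H]$. If $e_t\in\mathcal K(m)$, it follows that
$$f_-(V^\star(s'))-(1+\rho)m\le\max_aQ_t(s',a)\le f_+(V^\star(s'))+(1+\rho)m.$$
Consequently,
$$\pm y_t\le w(s,a_t)+\xi_t^\pm,\qquad w:=\chi\gamma P[H^2-(V^\star)^2]+(1-\Delta)m.\tag{8}$$
Here $\xi^\pm_t$ is $\pm\gamma f_\pm(V^\star(s'_t))$ minus its mean given $(\mathcal F_t,a_t)$. Thus $|\xi_t^\pm|\le2H$, and its conditional variance is at most $4\sigma^2(s,a_t)$. By the definition of $w$ and (7),
$$(1-\Delta)m\le w\le Y:=K+(1-\Delta)m,\qquad w\le\tilde w:=\chi(\psi-\sigma^2+H)+(1-\Delta)m.$$
In particular $Y\le\tilde w+K$.

**Step 2: level constraints.** Evaluate $\tilde w$ and $\sigma$ at $(s,a)$, and write $h=h_t(s,a)$. We have $I-\tilde w=(\rho+\Delta/2)m-\chi H$ and $\Delta m/2\ge10\chi H$. Therefore
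$$\rho m+9\chi H\le I-\tilde w\le4m/H,\tag{9}$$
and in particular $I\ge0$. The update (1) can be written as
$$e_{t+1}(s,a)=(1-h-\alpha_t)e_t(s,a)+hy_t+\alpha_t\big(y_t+e_t(s,a)-e_t(s,a_t)\big).$$
By (8) and the difference constraints, the claimed recursion holds with $\omega_t=h+\alpha_t$ and
$$n_t=h(\tilde w-I+\xi^\pm_t)+\alpha_t\big(Y+(2m+4K)\mathbf 1\{a_t\ne a\}-I+\xi_t^\pm\big).$$
Since $\mathbb E_th=\tau_t$, we have $\mathbb E_t\omega_t=\lambda_t$. Assumption 2, (6) and (9) give
$$\mathbb E_tn_t\le-\lambda_t(I-\tilde w)+\alpha_tK+\rho\lambda_t(m+2K)\le\lambda_t(3\rho K-9\chi H)\le0.$$
Both $I$ and $Y+2m+4K$ lie in $[0,4m]$. Hence
$$|n_t|\le h(|\xi_t^\pm|+4m/H)+\lambda_t(6+12m/H).$$
Using $h\le\eta_t$ and $\mathbb E_th^2\le\eta_t\tau_t$, we obtain
$$|n_t|\le C\eta_t(H+m/H),\qquad\mathbb E_tn_t^2\le C\eta_t\,(v+1+m^2/H^2)\,\mathbb E_t\omega_t,\tag{10}$$
with $v=\sigma^2(s,a)$.

**Step 3: difference constraints.** Here $I=2Y\ge0$. Put
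$$h=h_t(s,a),\quad h'=h_t(s,a'),\quad p=e_t(s,a)-Y,\quad q=-e_t(s,a')-Y,$$
so that $X_t=p+q$. Let $\bar p,\bar q$ be the projections of $p,q$ onto $[-4m/H,4m/H]$.

On $\mathcal K(m)$ we have $p,q\le(\rho+\Delta)m\le4m/H$, so $p\le\bar p$ and $q\le\bar q$. Also $\bar p+\bar q\le[X_t]_+$, because this sum is nonpositive if either number was changed by the projection. The shared update cancels in $X_{t+1}$, and (8) gives
$$X_{t+1}\le(1-h)\bar p+(1-h')\bar q+h\xi^+_t+h'\xi_t^-\le(1-h)[X_t]_++n_t,$$
where
$$n_t=(h-h')\bar q+h\xi_t^++h'\xi^-_t.$$
Take $\omega_t=h$. Since $\mathbb E_th=\mathbb E_th'=\tau_t$, we have $\mathbb E_tn_t=0$. The bounds (10) hold with $v=H^2$.

**Step 4: size of the noise.** In both cases $n_t$ is defined, and obeys the stated moment bounds, whether or not $e_t\in\mathcal K(m)$. Put $\nu=\Delta^2\varepsilon^2/H\le1$. Then
$$\nu(H+m/H)\le2\Delta m\le4g,\qquad\nu(1+m^2/H^2)\le2\Delta^2m^2\le8g^2.$$
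For a level constraint, $\nu v\le40(\chi\sigma^2)(\Delta m/2)\le10g^2$. For a difference constraint, $\nu v\le400K^2\le100g^2$. Since $\omega_t\le\eta_t\le c_0\nu/\iota_t$, the hypotheses of Lemma A.1 follow from (10) for small $c_0$. ∎

### A.3 Proof of Theorem 3.3

Let $T_j\ge j$ be the time at which $j$ rounds are complete, with $T_0=0$. Put
$$m_j=\max\big\{\varepsilon,\tfrac43\|e_0\|(1-\Delta/24)^j\big\}.$$
For every $j$, apply Lemma A.1 with index $j$ to every constraint of $\mathcal K(m_j)$. Each polytope has at most $(|\mathcal S||\mathcal A|)^3$ constraints. The total failure probability is therefore at most
$$(|\mathcal S||\mathcal A|)^3\sum_{k\ge0}(k+1)e^{-\iota_k}\le\zeta.$$

On the complementary event, we prove by induction that, whenever $T_j<\infty$,
$$\ell(e_{T_j})\le U-g/4\qquad\text{for every constraint of }\mathcal K(m_j).\tag{11}$$
For $j=0$ this follows from $U-g/4\ge\frac34U$ and the choice of $m_0$.

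Suppose (11) holds for $j$. If $e_i\in\mathcal K(m_j)$ for $T_j\le i<t$, the two lemmas give, for every constraint,
$$X_t\le\frac{3g}4\exp\Big(-\sum_{i=T_j}^{t-1}h_i(s,a)\Big)+\frac g8\le g.$$
By induction on $t$, we have $e_t\in\mathcal K(m_j)$ for all $t\ge T_j$. At $t=T_{j+1}$ the same display gives $X_t\le g/2$, that is, $\ell(e_t)\le U-g/2$. Replacing $m_j$ by $m_{j+1}$ lowers $U$ by at most $3\Delta m_j/24\le g/4$ and does not increase $g$. This proves (11) for $j+1$.

Finally, $e_t\in\mathcal K(m_{R_t})$ gives $\|e_t\|\le K+3m_{R_t}\le3.05\,m_{R_t}$, which implies the theorem. ∎

## B Almost-Sure and Mean-Square Guarantees: Detailed Proofs

Assumptions 1 and 2 persist when we restart at a stopping time and condition on the past. They also persist when both stepsizes at time $t$ are set to zero on an $\mathcal F_t$-measurable event.

### B.1 Proof of Theorem 3.1

A sum of adapted $[0,1]$-valued variables diverges almost surely on the event that the sum of their conditional means diverges (conditional Borel–Cantelli). Applied to $h_t(s,a)\mathbf 1\{\eta_t\le1\}$, this shows that $\sum_th_t(s,a)=\infty$ for every pair. Hence every round ends.

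Fix $\varepsilon$ and $\zeta$. Let $G_u$ be the event that Assumption 2 and (3) hold at all times $t\ge u$. By hypothesis, $\mathbb P(G_u)\to1$. Restart at time $u$ on the same samples, setting the stepsizes to zero whenever either condition fails. This run agrees with the original on $G_u$. Theorem 3.3 gives
$$\mathbb P\big(G_u\cap\{\limsup_t\|e_t\|>5\varepsilon\}\big)\le\zeta.$$
Let $u\to\infty$, then $\zeta\to0$, then $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 3.4

**One window.** Set
$$\zeta=10^{-6},\qquad J=\lceil24\log(10)/\Delta\rceil,\qquad n=\lceil Jt_{\rm rd}/\zeta\rceil,\qquad\varepsilon^2=\frac{\eta H\iota_n}{c_0\Delta^2}.$$
We have $\iota_n\le C\iota$, so the hypothesis gives $\varepsilon\le H$. Theorem 3.3 therefore applies to the run stopped at time $n$.

Put $M=\max\{10\varepsilon,\|e_0\|\}$. Markov's inequality gives $\mathbb P(R_n<J)\le\zeta$. Hence $\|e_n\|\le M/2$ with probability at least $1-2\zeta$.

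Let $Z=\max_{t\le n}\|e_t\|/M$. For $j\ge1$, let $u_j$ be the first time that $\|e_t\|>5\cdot7^{j-1}M$. One update changes $\|e_t\|$ by at most
$$\eta(H+2\|e_t\|)\le c_0(\varepsilon+2\|e_t\|).$$
So $\|e_{u_j}\|\le7^jM$ for small $c_0$. Applying Theorem 3.3 from each of $0,u_1,u_2,\dots$ gives
$$\mathbb P(Z>7^j)\le\mathbb P(u_j\le n)\le\zeta^j.$$
Thus $\mathbb EZ^4\le2\cdot7^4$ and $\mathbb EZ^2\le70$. By Cauchy–Schwarz,
$$\mathbb E\|e_n\|^2\le M^2\big(\tfrac14+\sqrt{4\zeta\cdot7^4}\big)\le\tfrac12\|e_0\|^2+50\varepsilon^2.$$
Iterate over complete windows, and use $\mathbb EZ^2\le70$ in the last one. This gives
$$\mathbb E\|e_t\|^2\le70\big(2^{-\lfloor t/n\rfloor}\|e_0\|^2+200\varepsilon^2\big),$$
which is the first claim.

**Length of a round.** Let $S\ge1$ be the hitting or return time of a pair, from any starting pair. The inequality $S^k\le k\sum_{i=0}^{S-1}(S-i)^{k-1}$ and the Markov property give Kac's moment bound
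$$\mathbb ES^k\le k!\,t_{\rm hit}^{k-1}\,\mathbb ES.$$
With $\theta=1/(2t_{\rm hit})$, it follows that $\mathbb Ee^{\theta S}\le\exp(2\theta\,\mathbb ES)$.

The pair $(s,a)$ needs at most $\lceil\pi_b(a\mid s)/\tau(s)\rceil$ visits in a round. The time $S_{s,a}$ to collect them is one hitting time plus at most $\pi_b(a\mid s)/\tau(s)$ return times, each of mean $1/(d(s)\pi_b(a\mid s))$. Therefore
$$\mathbb Ee^{\theta S_{s,a}}\le\exp\Big(2\theta\Big(t_{\rm hit}+\frac1{d(s)\tau(s)}\Big)\Big).$$
The round has length at most $1+\max_{s,a}S_{s,a}$. Jensen's inequality gives $\mathbb E\max_{s,a}S_{s,a}\le\theta^{-1}\log\sum_{s,a}\mathbb Ee^{\theta S_{s,a}}$, and (4) follows. ∎

## C Necessity: Proof of Proposition 3.2

**The MDP.** The actions are $0,\dots,n$. The states are the nodes of a complete $(n+1)$-ary tree of height $L\ge1$, together with two states $x,x'$. Action $a$ leads from an inner node $v$ to its child $v_a$. Every action leads from a leaf to $x$, from $x$ to $x'$, and from $x'$ to the root. The reward is $\mathbf 1\{a=0\}$.

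Write $E(s)=e(s,0)$. While $\|e\|\le1/2$, action $0$ is greedy. The TD error at $(s,a)$ is then $y_a-e(s,a)$, where $y_a$ is $\gamma$ times the value of $E$ at the successor.

**Idealized operations.** Let $\mathrm{Run}(s,a',\ell)$ evolve row $s$ for time $\ell$ by
$$\dot e(s,a)=\beta\big(y_a-e(s,a)\big)+\big(y_{a'}-e(s,a')\big),$$
with all other rows fixed. This is the mean dynamics in the limit where $\pi_t$ concentrates on $a'$. Let $\mathrm{Settle}(s)=\mathrm{Run}(s,0,\infty)$, which sets $e(s,a)=y_a$.

For a leaf, let $\mathrm{Flip}(v)=\mathrm{Settle}(v)$. For an inner node, $\mathrm{Flip}(v)$ does the following:

1. Perform $\mathrm{Flip}(v_0)$ and then $\mathrm{Settle}(v)$.
2. For $a=1,\dots,n$, perform $\mathrm{Flip}(v_a)$ and then $\mathrm{Run}(v,a,\ell)$.

Suppose each child flips from $E=-1$ to $E=1$. At time $u$ of the $a$-th run, $e(v,0)-e(v,a)=2\gamma e^{-\beta u}$. So $z=E(v)-\gamma$, which is zero after step 1, obeys
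$$\dot z=-(1+\beta)z+2\gamma e^{-\beta u}.$$
The final value $G$ of $E(v)$ therefore satisfies
$$G\ge\gamma\Big(1+\frac{2e^{-\beta\ell}(1-e^{-(1+\beta)n\ell})}{1+\beta}\Big).$$
The hypothesis on $\beta$ says that $\gamma(1+2/(1+\beta))>1$. Choose $\ell$ small and $n$ large so that $G>1$, and then $L$ so that $\gamma^3G^L>1$. By linearity, flips of any amplitude and sign are multiplied by $G$.

**An attracting cycle.** Fix $M>0$. A half-cycle of sign $\pm$ performs $\mathrm{Settle}(x')$, then $\mathrm{Flip}(\text{root})$, and then $\mathrm{Run}(x,0,\ell')$ with
$$\ell'=\frac1{1+\beta}\log\frac{E(x)-\gamma E(x')}{\mp M-\gamma E(x')}.$$
When this duration is positive, the last run ends with $E(x)=\mp M$.

Start from $e(x,\cdot)=\pm M$, with $E(v)=\mp\gamma G^jM$ at height $j$. The last run has target $\mp\gamma^3G^LM$, so $0<\ell'<\infty$, and the half-cycle reverses all these signs. Its outcome depends only on the listed entries. Hence a full cycle, of signs $+$ and then $-$, has a fixed table $e^\circ$ with $e^\circ(x,\cdot)=M$. Choose $M$ so that the orbit stays in $\|e\|<1/4$. Near the orbit $\ell'$ is continuous. Extend it continuously to all tables, with values in a compact subset of $(0,\infty)$.

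Now start near $e^\circ$. The entry $E(x)$ agrees with the orbit after one half-cycle. The rows at height $j$ agree after $j+2$ half-cycles, and row $x'$ agrees after $L+3$. The differences $e(x,a)-e(x,0)$ affect no other row and shrink by $e^{-\beta\ell'}$ in each half-cycle. So, for some small $r_0<M/2$, a block of finitely many cycles maps the closed ball $B$ of radius $r_0$ about $e^\circ$ into the concentric ball of radius $r_0/2$. It stays in $\|e\|<1/4$ throughout.

**Implementation by sampling.** Replace each infinite duration by a large finite one. Then replace the point mass at $a'$ by the distribution giving every other action probability $b$. A block is a finite composition of continuous maps, and these replacements perturb it uniformly little on $B$. For long durations and small $b$, it maps $B$ into the ball of radius $3r_0/4$ and stays in $\|e\|<1/3$.

Implement each run by sampling its state until the accumulated $\alpha_t$ reaches its duration. Start from $e_0=e^\circ$ and repeat the block forever. Every block spends a duration bounded below at each state, so (2) holds.

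While $\|e_t\|\le1/2$, an update equals $\alpha_t$ times the sum of the linear mean field and a bounded martingale difference $\xi_t$. Fix $\varepsilon'>0$. Since $\sum_t\alpha_t^2\to0$ as $t_1\to\infty$, Doob's inequality shows that for large $t_1$
$$\sup_k\Big\|\sum_{t<k}\alpha_t\xi_t\mathbf 1\{\|e_t\|\le1/2\}\Big\|\le\varepsilon'$$
with probability at least $1/2$. On this event, Grönwall's inequality keeps each run within $O(\varepsilon'+1/t_1)$ of its ODE solution, uniformly over runs. For small $\varepsilon'$ and large $t_1$, every block that starts in $B$ therefore stays in $\|e\|\le1/2$ and ends in $B$. Thus $\|e_t\|\ge M/2$ infinitely often. ∎

## D Lower Bound: Proof of Theorem 3.5

### D.1 The instance

The states are $x$, $w$, and two lanes $(\pm,1),\dots,(\pm,N)$. In every state, actions $0,1,2$ have behavior probabilities $1-2b,b,b$. The reward is $1$ on lane $+$, $0$ on lane $-$, and $1/2$ at $x$ and $w$. The transitions are as follows.

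- Every action moves from $(\pm,i)$ to $(\pm,i+1)$ for $i<N$, and from $(\pm,N)$ to $w$.
- From $w$, every action moves to $x$ with probability $1/N$ and otherwise stays.
- From $x$, action $0$ **exits**, meaning that it moves to $(+,1)$ or $(-,1)$ with equal probability. Actions $1$ and $2$ stay at $x$ with probability $\gamma$ and otherwise exit.

The chain is irreducible and aperiodic. With $p=2b\gamma\le1/2$,
$$d(x)=\frac1{1+2N(1-p)}\ge\frac1{3N},\qquad d_{\min}=\frac{(1-p)d(x)}2\in\Big[\frac1{5N},\frac1{4N}\Big].$$
A circuit through $x$, a lane and $w$ has mean length $O(N)$. It visits any given pair with probability at least $b/2$, so $t_{\rm hit}=O(N/b)$.

All actions are optimal, with $V^\star(x)=V^\star(w)=H/2$ and $V^\star(\pm,1)=H/2\pm H(1-\gamma^N)/2$. At $Q^\star$, the TD error $\delta_t^\star$ of a step from $x$ is zero on a self-loop. On an exit it equals $\pm\sigma$ with a fair sign, where
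$$\sigma=\gamma H(1-\gamma^N)/2\ge H/4.$$

Let $Q_0=Q^\star$, except that $Q_0(x,1)=Q_0(x,2)=H$. For $i<N$, row $(\pm,i)$ can change only after row $(\pm,i+1)$ has changed. Travelling from $(\pm,i+1)$ to $(\pm,i)$ takes at least $N+1$ steps. Hence rows $(\pm,1)$ are exact at all times $t\le(N-1)(N+1)$, and so at all $t<T$. A step from $x$ before time $T$ therefore has
$$\delta_t=\delta_t^\star+\gamma\mathbf 1\{s_{t+1}=x\}\max_ae_t(x,a)-e_t(x,a_t).\tag{12}$$

From now on $\alpha_t,\tau_t$ denote the stepsizes at $x$, extended by zero for $t\ge T$. They satisfy $\alpha_t+\tau_t/b\le1$, so $\tau_t\le1/4$. Define
$$m_t=\frac{e_t(x,1)+e_t(x,2)}2,\qquad u_t=m_t-e_t(x,0),\qquad D_t=e_t(x,1)-e_t(x,2),$$
$$\Sigma_t=\sum_{k\ge t}\tau_k,\qquad\bar\tau_t=\sum_{j\ge0}2^{-j}\tau_{t+j}.$$
At $x$, action $0$ adds $\big(-\frac{\tau_t}{1-2b},\alpha_t\big)\delta_t$ to $(u_t,m_t)$. Actions $1$ and $2$ add $\big(\frac{\tau_t}{2b},\alpha_t+\frac{\tau_t}{2b}\big)\delta_t$.

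### D.2 A functional that sharing cannot reduce

We define deterministic vectors $v_t(s)=(v^u,v^m)$ backward in time, and write $|v|=v^u+v^m$. For $t\ge T$, put $v_t(s)=(1,0)$. For $t<T$ and $s\ne x$, put $v_t(s)=\mathbb E[v_{t+1}(s_{t+1})\mid s_t=s]$. The two lanes carry the same vectors.

To define $v_t(x)$, abbreviate
$$\lambda=v_{t+1}(x),\qquad\Lambda=v_{t+1}(\pm,1),\qquad\bar v=(1-p)\Lambda+p\lambda,$$
$$J=\tau_t\Lambda^u-(1-2b)\alpha_t\Lambda^m,\qquad K=\frac{\tau_t|\Lambda+\gamma\lambda|+2b\alpha_t(\Lambda^m+\gamma\lambda^m)}H,$$
and set
$$v_t(x)=(\bar v^u-J,\ \bar v^m+J-K).$$

Let $M_t=v_t(s_t)\cdot(u_t,m_t)$, so that $M_T=u_T$. At $x$, by (12), the increment from action $0$ contributes $(m_t-u_t)J$ to $\mathbb E_tM_{t+1}$. If the maximum in (12) were replaced by $m_t$, the increments from actions $1$ and $2$ would contribute $-Km_t$. The definition of $v_t(x)$ cancels both terms, leaving
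$$\mathbb E_tM_{t+1}-M_t=\mathbf 1\{s_t=x\}\,\gamma^2\big(\tau_t|\lambda|+2b\alpha_t\lambda^m\big)\big(\max_ae_t(x,a)-m_t\big).\tag{13}$$
The last factor is at least $|D_t|/2$.

**Lemma D.1.** *All vectors $v_t(s)$ are nonnegative. If $\Sigma_t\le NH/80$, then $|v_t(s)|\ge1/2$ for every $s$.*

*Proof.* We first show by backward induction that
$$v_t(s)\ge0,\qquad|v_t(s)|\le1,\qquad|v_t(x)|\le2|v_t(\pm,1)|,\qquad v_t^m(x)\le2v_t^m(\pm,1)+\bar\tau_t.\tag{14}$$
These hold for $t\ge T$. For $s\ne x$, averaging preserves the first two.

The first coordinate of $v_t(x)$ is at least $(1-p-\tau_t)\Lambda^u\ge0$. In the second coordinate, using $\tau_t+2b\alpha_t\le2b$:

- the coefficient of $\lambda^m$ is nonnegative;
- the coefficient of $\Lambda^m$ is at least $(1-2b)(1-\alpha_t)\ge\tau_t$;
- the coefficients of $\Lambda^u$ and $\lambda^u$ are $\gamma\tau_t$ and $-\gamma\tau_t/H$.

Hence $v_t^m(x)\ge\gamma\tau_t(|\Lambda|-|\lambda|/H)\ge0$.

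The geometric wait at $w$ gives, coordinatewise,
$$v_t(\pm,1)=v_{t+N}(w)\ge(1-1/N)\,v_{t+N+1}(w)\ge\tfrac34\Lambda.$$
The rest of (14) now follows from
$$|v_t(x)|\le|\bar v|\le\min\{1,\tfrac32|\Lambda|\},\qquad v_t^m(x)\le\bar v^m+\tau_t\le\tfrac32\Lambda^m+\tfrac12\bar\tau_{t+1}+\tau_t.$$

For the lower bound, put $\phi(v)=v^u+(1-3/H)v^m$. By (14) and $2b\le1-2b$,
$$3J+HK\le5\tau_t-3(1-2b)\alpha_t\Lambda^m+2b\alpha_t(3\Lambda^m+\bar\tau_{t+1})\le5\bar\tau_t.$$
The right side does not involve $\alpha_t$. It follows that
$$\phi(v_t(x))=\phi(\bar v)-\frac{3J}H-\Big(1-\frac3H\Big)K\ge\phi(\bar v)-\frac{5\bar\tau_t}H.$$
The probabilities $p_k=\mathbb P(s_k=x\mid s_t=s)$ obey $p_{k+1}\le p_k/2+1/N$. Hence $p_k\le2^{-(k-t)}+2/N$. Also $\bar\tau_k\le1/2$ and $\sum_{k\ge t}\bar\tau_k\le2\Sigma_t$. Iterating up to time $T$ gives
$$|v_t(s)|\ge\phi(v_t(s))\ge1-\frac5H\sum_{k\ge t}\bar\tau_kp_k\ge1-\frac5H\Big(1+\frac{4\Sigma_t}N\Big)\ge\frac12.\qquad∎$$

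### D.3 Fluctuations of the tied actions

**Lemma D.2.** *Let $t_0\le T$, $\theta\in(0,1]$, and $X=\mathbb E\sum_{t=t_0}^{T-1}\tau_t|D_t|\mathbf 1\{s_t=x\}$. Then*
$$\mathbb E|D_T|+2X\ge\frac{\theta\,d(x)}8\Big(\Sigma_{t_0}-\frac{4bT\theta^2}H\Big).$$

*Proof.* Use the Huber function, $\Psi(D)=D^2/(4\theta)$ for $|D|\le2\theta$ and $\Psi(D)=|D|-\theta$ otherwise. It is convex and 1-Lipschitz, and $0\le\Psi(D)\le|D|$. The quantity
$$\Gamma(D,j)=\tfrac12\Psi(D+j)+\tfrac12\Psi(D-j)-\Psi(D)$$
is nonnegative and convex in $j$. For $|D|\le\theta$ and $0\le j\le\theta$, it equals $j^2/(4\theta)$. Hence
$$\Gamma(D,j)\ge\tfrac j4\min\{1,j/\theta\}\qquad\text{for }|D|\le\theta,\ j\ge0.$$

The variable $D_t$ changes only when $s_t=x$ and $a_t\in\{1,2\}$. Condition on this event and on $\mathcal F_t$. Put $h=\tau_t/b$, and let $\omega=1$ if $a_t=1$ and $\omega=-1$ if $a_t=2$. By (12),
$$D_{t+1}=(1-h/2)D_t+h\omega\delta_t^\star+h\omega\big(\gamma\mathbf 1\{s_{t+1}=x\}\max_ae_t(x,a)-m_t\big).$$
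Given whether the step exits, $\omega$ is a fair sign independent of $\omega\delta^\star_t$. By Jensen's inequality, dropping the last term can only decrease the expectation of $\Psi$. An exit has probability $1/H$, so the Lipschitz bound gives
$$\mathbb E\Psi(D_{t+1})-\Psi(D_t)+h|D_t|\ge\frac{h|D_t|}2+\frac{\Gamma(D_t,h\sigma)}H\ge\frac\theta{16}\Big(h-\frac{4\theta^2}H\Big).$$
The last inequality is immediate if $|D_t|\ge\theta$ or $h\le4\theta^2/H$. Otherwise $h\sigma\ge\theta^2$, and so $\Gamma(D_t,h\sigma)\ge h\sigma\theta/4\ge hH\theta/16$.

By stationarity, the conditioning event has probability $2b\,d(x)$. Take expectations and sum over $t_0\le t<T$. ∎

### D.4 Conclusion

Put $\mathcal E=\mathbb E\|e_T\|$. Both $\mathbb Eu_T$ and $\mathbb E|D_T|$ are at most $2\mathcal E$. By (13) and Lemma D.1, $M_t$ is a submartingale with $M_0=|v_0(s_0)|H/2\ge0$.

If $\Sigma_0\le NH/80$, then $2\mathcal E\ge\mathbb EM_0\ge H/4$, which proves the theorem.

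Otherwise let $t_0$ be the first time with $\Sigma_{t_0}\le NH/80$. Then $\Sigma_{t_0}\ge NH/80-1/4\ge NH/100$. By (13) and Lemma D.1,
$$2\mathcal E\ge\mathbb EM_T\ge\gamma^2X/4\ge X/5.$$
Apply Lemma D.2 with $\theta^2=\min\{1,NH^2/(800bT)\}$. We obtain
$$22\,\mathcal E\ge\mathbb E|D_T|+2X\ge\frac\theta{24N}\cdot\frac{NH}{200}.$$
Thus $\mathcal E\ge cH\theta$. Since $\mu_{\min}\asymp b/N$, this is the claimed bound. ∎
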